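# Preference-Free Rates of Convergence in Stochastic Optimal Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

How slow can the choice of utility function make convergence in the one-sector optimal growth model? Without risk, arbitrarily slow. We answer the question for a strictly concave technology with nondegenerate i.i.d. shocks, under known stability conditions at zero and infinity and mild conditions on how the shock enters production. First, the economy recovers from low output at a geometric rate that does not depend on utility. Second, the largest number of arbitrarily long-lived convergence clubs that strictly concave utility can generate is the length of an explicit staircase between the best-case and worst-case net output curves. Third, one geometric rate of convergence serves all utility functions if and only if best-case net output at the modified golden rule exceeds worst-case net output at every larger capital stock. One rate always serves all utility functions with decreasing absolute risk aversion, however small the risk.

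*JEL Classification:* C61; C62; O41

*Keywords:* Stochastic growth; Rate of convergence; Convergence clubs; Golden rule; Risk aversion

## 1 Introduction

The global stability theorem of Brock and Mirman (1972) has been extended in many directions. In particular, Nishimura and Stachurski (2005) and Kamihigashi (2007) proved geometric convergence when the shock has a suitable density. Kamihigashi's stability conditions involve only the technology, the shock distribution, and the discount factor. His conclusion, however, involves the utility function throughout: the rate and the constant may depend on it, and the Lyapunov function is built from marginal utility. This paper asks whether utility can be removed from the conclusion as well.

In the deterministic model it cannot. With constant relative risk aversion $\gamma$, the Euler equation reads $c_{t+1}/c_t=[\beta f'(k_{t+1})]^{1/\gamma}$, and the transition becomes arbitrarily slow as $\gamma$ grows (see King and Rebelo, 1993). We show that risk changes the answer. We assume strict concavity, Kamihigashi's conditions at zero and infinity, and that the proportional effect of the shock on output neither vanishes near zero capital nor explodes. The shock need not have a density.

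We obtain three results. The first is a Lyapunov function, $y^{-\theta}+y$, that works for all utility functions with the same constants. Thus recovery from low output has a minimum speed, and all invariant distributions obey a common power bound near zero.

The second concerns convergence clubs. Starting at the modified golden rule, draw a staircase between the best-case and worst-case net output curves, and let $N$ be its length. A suitable strictly concave utility function keeps $N$ otherwise identical economies apart for as long as one likes. None can do this for $N+1$ economies: their initial ranking is upset at a geometric rate independent of utility.

The third characterizes uniform stability. A common geometric rate of convergence exists for all utility functions if and only if $N=1$. This holds, for example, with multiplicative lognormal shocks of any variance, but it fails with small bounded shocks. For utility functions with decreasing absolute risk aversion, a common rate exists whatever $N$ is.

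To our knowledge, earlier convergence results fix the utility function or the Markov kernel. This is true of the order-theoretic results of Hopenhayn and Prescott (1992) and Kamihigashi and Stachurski (2014), the quantitative bounds of Kamihigashi and Stachurski (2024), and the characterization of stability by rank reversal in Kamihigashi et al. (2026). Mitra and Roy (2012, 2023) study how risk aversion affects behavior near zero, but do not bound its effect across preferences. The idea that subsistence needs slow down growth and can create clubs appears in King and Rebelo (1993) and Ben-David (1998). Our contribution is to determine exactly how much of this survives under risk.

Section 2 states the assumptions, Sections 3–5 present the three results, and Section 6 discusses their limits. The appendices contain the proofs.

## 2 The Model

Given $y_0>0$ and $\beta\in(0,1)$, the planner solves

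$$\max\ E\sum_{t=0}^\infty\beta^tu(c_t)\quad\text{s.t.}\quad c_t+k_{t+1}=y_t,\quad c_t,k_{t+1}\ge0,\quad y_{t+1}=f(k_{t+1},z_{t+1}),\tag{2.1}$$

over processes adapted to the shocks. We hold $f$, $\beta$, and the shock distribution fixed and let $u$ vary. "Increasing" and "decreasing" are meant in the weak sense. Assumptions 2.1–2.4 below are maintained throughout.

**Assumption 2.1.** $f:\mathbb R_+^2\to\mathbb R_+$ is continuous. (i) For $z\ge0$, $f(0,z)=0$, and $f(\cdot,z)$ is increasing, concave, and $C^1$ on $\mathbb R_{++}$. It is strictly concave if $z>0$. (ii) For $x>0$, $f(x,\cdot)$ is strictly increasing.

Hence $f$ and $f_1$ are strictly positive on $\mathbb R_{++}^2$.

**Assumption 2.2.** The shocks $z_t$ are i.i.d. copies of a nondegenerate random variable $z>0$, whose support has endpoints $0\le\underline z<\overline z\le\infty$. If $\overline z=\infty$, then $f(x,\overline z)\equiv\lim_{z\uparrow\infty}f(x,z)=\infty$ for all $x>0$.

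**Assumption 2.3.** (i) $Ef(x,z)<\infty$ for some $x>0$. (ii) $\lim_{x\uparrow\infty}Ef_1(x,z)<1$. (iii) $Ef_1(\tilde x,z)^{-\tilde r}<\infty$ for some $\tilde x,\tilde r>0$. (iv) $\lim_{x\downarrow0}E\ln[\beta f_1(x,z)]>0$.

These four conditions are Assumptions 3.2–3.5 of Kamihigashi (2007).[^1] Apart from strict concavity, the only hypothesis we add to those of his stability theorem is the following.

**Assumption 2.4.** (i) If $z''>z'>0$, then $\liminf_{x\downarrow0}f(x,z'')/f(x,z')>1$. (ii) $f(x,z)/z$ is decreasing in $z>0$ for each $x>0$, and $Ez^{-r}<\infty$ for some $r>0$.

In the usual case

$$f(x,z)=z\hat f(x)+(1-\delta)x,\qquad\delta\in(0,1],\tag{2.2}$$

Assumption 2.4 requires only that some negative moment of $z$ be finite.

Let $\mathcal U$ be the set of continuous, strictly increasing, strictly concave functions $u:\mathbb R_+\to[-\infty,\infty)$ that are $C^1$ on $\mathbb R_{++}$, satisfy $u'(0+)=\infty$, and make (2.1) well posed. Well-posedness means that, for each $y_0>0$, the value of (2.1) exceeds $-\infty$ and $E\sum_t\beta^t\max\{u(\bar y_t),0\}<\infty$. Here $\bar y_0=y_0$ and $\bar y_{t+1}=f(\bar y_t,z_{t+1})$. Both requirements are automatic if $u$ is bounded.

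We use the following known result.

**Theorem 2.1** (Kamihigashi, 2007, Theorems 2.1 and 3.1). *Each $u\in\mathcal U$ has a unique optimal policy function $k=k_u$. The functions $k$ and $c(y)\equiv y-k(y)$ are continuous and strictly increasing. For $y>0$, we have $0<k(y)<y$ and*

$$u'(c(y))=\beta E\big[u'\big(c(f(k(y),z))\big)f_1(k(y),z)\big].\tag{2.3}$$

*The output process $y_{t+1}=f(k(y_t),z_{t+1})$ has an invariant distribution on $\mathbb R_{++}$.*

The function $\beta Ef_1(\cdot,z)$ is finite, continuous, and strictly decreasing. By Assumption 2.3 and Jensen's inequality, it crosses one. The *modified golden rule* $x^*$ is the unique solution of

$$\beta Ef_1(x^*,z)=1.\tag{2.4}$$

A *constant* will always mean a number that depends only on $f$, $\beta$, and the shock distribution, or on these and a given class of utility functions.

[^1]: Numbering follows the version of May 29, 2006. The discount factor in the Euler equation is missing from its display (2.15) but appears in (C.23).

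## 3 Recovery from Low Output

Nishimura and Stachurski (2005) and Kamihigashi (2007) measure the distance from zero by marginal utility. A large fall in marginal utility is compatible with a tiny rise in output, so their bounds give no common speed in physical units. The next result does.

**Theorem 3.1.** *There are constants $\theta>0$, $\mu\in(0,1)$, and $K\ge1$ such that, with $V(y)=y^{-\theta}+y$,*

$$\forall u\in\mathcal U,\ \forall y_0>0,\ \forall t\ge0,\qquad EV(y_t)\le K[\mu^tV(y_0)+1].\tag{3.1}$$

*Every invariant distribution $G^*$ of every $u\in\mathcal U$ satisfies $\int V\,dG^*\le K$. In particular, $G^*(y)\le Ky^\theta$ for all $y>0$.*

*Proof.* Appendix A. □

Note that $V\ge1$. By Markov's inequality, output starting from a small $y_0$ exceeds a fixed level, with probability at least one half, after a constant multiple of $\ln(1/y_0)$ periods. Mitra and Roy (2012) show that high risk aversion can bring the economy arbitrarily close to zero even when the shocks are small. Theorem 3.1 says that no preferences can make it spend much time there.

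The idea is simple. The Euler equation makes it exponentially unlikely that a poor economy fails to grow, but does not say by how much it grows. Risk supplies the missing scale: an economy that almost never ends up below its starting point must often end up well above it.

## 4 Convergence Clubs

Write $\underline f(x)=f(x,\underline z)$ and $\overline f(x)=f(x,\overline z)$. Worst-case and best-case net output are

$$\underline\psi(x)=\underline f(x)-x,\qquad\overline\psi(x)=\overline f(x)-x.$$

Concavity gives $\overline f(x^*)\ge Ef(x^*,z)\ge x^*/\beta$, so $\overline\psi(x^*)>0$. Define the *staircase* by

$$x_1=x^*,\qquad x_{j+1}=\min\{x\ge x_j\mid\underline\psi(x)\ge\overline\psi(x_j)\},\tag{4.1}$$

stopping when the set is empty. Let $N$ be the number of terms.

This number is finite. Indeed, $\underline\psi(x_j)$ increases with $j$, while $\underline\psi(x)\to-\infty$ as $x\uparrow\infty$. An infinite staircase would therefore converge to a point where $\underline\psi\ge\overline\psi$, which is impossible.

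By *independent economies* we mean optimal output processes $\{y^i_t\}$ with the same utility function and independent copies of the shock sequence.

**Theorem 4.1.** (i) *There are constants $\rho\in(0,1)$ and $R$ such that, for every $u\in\mathcal U$, any $N+1$ independent economies, and all $T\ge0$,*

$$P\big(y^1_t<\cdots<y^{N+1}_t\text{ for all }t\le T\big)\le R\rho^T\sum_{i=1}^{N+1}V(y_0^i).\tag{4.2}$$

(ii) *Suppose $N\ge2$. The compact intervals $I_j=[\underline f(x_j),\overline f(x_j)]$, $j=1,\dots,N$, are disjoint. For every $T\in\mathbb N$ and $\epsilon>0$, there is a bounded $u\in\mathcal U$ such that*

$$\forall j\le N,\ \forall y_0\in I_j,\qquad P\big(|k_t-x_j|<\epsilon\text{ for }t=1,\dots,T\big)=1.$$

*Proof.* Appendix B. □

For small $\epsilon$, part (ii) keeps $N$ economies in their initial order up to date $T$ with certainty. So $N+1$ cannot be replaced by $N$ in part (i). In this sense $N$ is the largest number of clubs that the technology can support. The clubs are long-lived, but they do not conflict with global stability for each fixed $u$.

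To see why the staircase appears, imagine that the clubs were permanent. At the top of a club, consumption equals best-case net output. At the bottom of the next, it equals worst-case net output. Since consumption increases with output, the second quantity must be at least the first, which is (4.1). Conversely, utility with sharp bends at the levels $\overline\psi(x_j)$ makes each club hold just enough capital to guarantee its standard of living.

For an example, take (2.2) with $\hat f'(0+)=\infty$, $\hat f'(\infty)=0$, $Ez=1$, $\underline z=1-\sigma$, and $\overline z=1+\sigma$. Let $\psi(x)=\hat f(x)-\delta x$, and let $x^g$ be its maximizer, the golden rule. Then

$$\psi(x_{j+1})-\psi(x_j)=\sigma[\hat f(x_j)+\hat f(x_{j+1})],$$

all $x_j$ lie below $x^g$, and $\psi(x^g)-\psi(x_N)\le2\sigma\hat f(x^g)$. Thus $\sigma(N-1)$ is a Riemann sum in the variable $\psi$, and

$$\lim_{\sigma\downarrow0}\sigma N=\frac12\int_{x^*}^{x^g}\frac{\hat f'(x)-\delta}{\hat f(x)}\,dx>0.\tag{4.3}$$

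With $\hat f(x)=x^{1/3}$, $\beta=0.96$, and $\delta=0.1$, direct calculation gives $N=3$ at $\sigma=0.005$ and $N=2$ at $\sigma=0.01$. It gives $N=1$ once $\sigma$ exceeds about $0.0132$.

## 5 Uniform Stability

Call a class $\mathcal V\subset\mathcal U$ *uniformly stable* if each $u\in\mathcal V$ has a unique invariant distribution $G^*_u$ and there are constants $\rho\in(0,1)$ and $R$ such that

$$\Big|E\varphi(y_t)-\int\varphi\,dG_u^*\Big|\le R\rho^tV(y_0)\tag{5.1}$$

for all $u\in\mathcal V$, $y_0>0$, $t\ge0$, and monotone $\varphi$ with $|\varphi|\le V$. This includes uniform convergence of distribution functions. Let $G^y_t$ denote the distribution function of $y_t$ when $y_0=y$.

**Theorem 5.1.** *The class $\mathcal U$ is uniformly stable if and only if $N=1$, that is, if and only if*

$$\forall x\ge x^*,\qquad f(x^*,\overline z)-x^*>f(x,\underline z)-x.\tag{5.2}$$

*If (5.2) fails, there are $0<b<a$ such that for every $\rho\in(0,1)$, some bounded $u\in\mathcal U$ satisfies*

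$$\limsup_{t\uparrow\infty}\,[G^b_t(b)-G_t^a(b)]^{1/t}>\rho.\tag{5.3}$$

*Proof.* Appendix C. □

By (5.3), failure of (5.2) rules out a common rate even if $R$ may depend on $u$ and $y_0$.

Condition (5.2) always holds if $\overline z=\infty$. Under (2.2), it also holds if $\underline z=0$. In the example of Section 4, it fails for small $\sigma$. Bounded and unbounded shocks, which Kamihigashi (2007) treats by a single argument for each fixed $u$, can therefore behave differently once $u$ varies.

The slow economies have risk aversion that rises sharply near certain consumption levels. Excluding such increases removes the need for (5.2). Let

$$\mathcal D=\{u\in\mathcal U\mid\ln u'\text{ is convex}\}.$$

A $C^2$ function $u\in\mathcal U$ belongs to $\mathcal D$ exactly when $-u''/u'$ is decreasing.

**Theorem 5.2.** *The class $\mathcal D$ is uniformly stable, whether or not (5.2) holds.*

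*Proof.* Appendix C. □

In particular, one rate serves all isoelastic utility functions in $\mathcal U$, for all coefficients $\gamma\in(0,\infty)$. The deterministic slowdown as $\gamma\uparrow\infty$ does not survive any fixed amount of risk.

With a density, both theorems hold in the weighted total variation norm used by Kamihigashi (2007, Theorem 4.1).

**Proposition 5.1.** *Suppose $z$ has a density, and $f$ is $C^1$ with $f_2>0$ on $\mathbb R_{++}^2$. If $\mathcal V$ is uniformly stable, then (5.1) holds, with new constants $\rho$ and $R$, for all Borel $\varphi$ with $|\varphi|\le V$.*

*Proof.* Appendix C. □

## 6 Concluding Remarks

Under our assumptions, preferences cannot make recovery from low output arbitrarily slow. They can make overall convergence arbitrarily slow exactly when (5.2) fails, and then only outside the class of decreasing absolute risk aversion.

Two limitations should be noted. First, the rates in Sections 4 and 5 come from a compactness argument and are not explicit. We do not know how quickly the best rate for $\mathcal D$ deteriorates as risk vanishes. Second, both the compactness argument and the staircase rely on consumption and investment being increasing functions of a single state variable. Correlated shocks or several capital goods would require new ideas.

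## Appendix A Proof of Theorem 3.1

Write $E[X;B]$ for $E[X1_B]$. For all the appendices, fix $z',z''$ with $\underline z<z'<z''<\overline z$, and put

$$\pi=\min\{P(z\le z'),P(z\ge z'')\}>0.$$

Taking expectations of the tangent to $f(\cdot,z)$ at a large capital stock gives constants $\lambda_2\in(0,1)$ and $\alpha_2$ with

$$\forall x\ge0,\qquad Ef(x,z)\le\lambda_2x+\alpha_2.\tag{A.1}$$

**Lemma A.1.** *For all $u\in\mathcal U$, $y_0>0$, and $n\in\mathbb N$,*

$$E\Big[\prod_{t=1}^n\beta f_1(k_t,z_t);\ y_n\le y_0\Big]\le1.\tag{A.2}$$

*Proof.* Iterating (2.3) gives $u'(c_0)=E[u'(c_n)\prod_{t=1}^n\beta f_1(k_t,z_t)]$. If $y_n\le y_0$, then $u'(c_n)\ge u'(c_0)$. □

The next lemma adapts the use of Hölder's inequality in Kamihigashi (2007, Lemma B.3).

**Lemma A.2.** *There are constants $\tilde y>0$ and $\lambda\in(0,1)$ such that, for all $u\in\mathcal U$, $y_0>0$, and $n\in\mathbb N$,*

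$$P\Big(y_n\le y_0,\ \max_{t<n}y_t\le\tilde y\Big)\le\lambda^n.$$

*Proof.* Choose $\tilde y\le\tilde x$ such that $\xi=\beta f_1(\tilde y,z)$ satisfies $E\ln\xi>0$. The function $r\mapsto E\xi^{-r}$ is finite on $[0,\tilde r]$ and has right derivative $-E\ln\xi$ at zero. Hence $\lambda\equiv(E\xi^{-r})^{1/(1+r)}<1$ for some $r>0$.

Let $B$ be the event in the statement, and let $X=\prod_{t=1}^n\beta f_1(\tilde y,z_t)$. On $B$ we have $k_t\le\tilde y$ for $t\le n$, so $E[X;B]\le1$ by (A.2). Hölder's inequality yields

$$P(B)\le(E[X;B])^{\frac r{1+r}}(EX^{-r})^{\frac1{1+r}}\le\lambda^n.\qquad\square$$

The lemma remains true if $\tilde y$ is reduced. By Assumption 2.4(i), we may therefore assume that, for a constant $\Delta>1$,

$$\forall x\in(0,\tilde y],\qquad f(x,z'')>\Delta f(x,z').\tag{A.3}$$

Choose $z^0>0$ with $P(z\le z^0)>\lambda$, and let $\ell_t=\min\{1,z_t/z^0\}$.

**Lemma A.3.** *For all $u\in\mathcal U$, we have $f(k(y),z^0)>y$ for $y\in(0,\tilde y]$, and*

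$$\forall y_0>0,\ \forall n\ge0,\qquad y_n\ge\min\{y_0,\tilde y\}\,\ell_1\cdots\ell_n.\tag{A.4}$$

*Proof.* If $f(k(y_0),z^0)\le y_0\le\tilde y$, then $P(y_1\le y_0)>\lambda$, contrary to Lemma A.2. This proves the first claim.

By Assumptions 2.1(ii) and 2.4(ii), $f(x,z_t)\ge\ell_tf(x,z^0)$. Since $k$ is increasing and $\ell_{t+1}\le1$, it follows that $\min\{y_{t+1},\tilde y\}\ge\min\{y_t,\tilde y\}\ell_{t+1}$. Iteration gives (A.4). □

We now prove the theorem. By Assumption 2.4(ii) and dominated convergence, there is $\theta>0$ such that $M\equiv E\ell_1^{-2\theta}$ satisfies $\lambda M<1$. Put

$$\epsilon_n(y_0)=P\Big(\max_{t<n}\bar y_t>\tilde y\Big).$$

This does not depend on $u$, and for fixed $n$ it tends to zero as $y_0\downarrow0$. Since $y_t\le\bar y_t$, Lemma A.2 gives

$$P(y_n\le y_0)\le\lambda^n+\epsilon_n(y_0).\tag{A.5}$$

Let $0<x\le\tilde y$. If $f(x,z')\le y_0$, then $f(x,z)\le y_0$ whenever $z\le z'$. Otherwise, (A.3) gives $f(x,z)>\Delta y_0$ whenever $z\ge z''$. Conditioning on $k_n$, we obtain

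$$P(y_0<y_n\le\Delta y_0)\le1-\pi+\epsilon_n(y_0).\tag{A.6}$$

Let $y_0\le\tilde y$. Split the sample space according to whether $y_n>\Delta y_0$, $y_0<y_n\le\Delta y_0$, or $y_n\le y_0$. On the last event, use the Cauchy–Schwarz inequality with (A.4) and (A.5). Together with (A.6), this gives

$$E(y_0/y_n)^\theta\le\Delta^{-\theta}+(1-\Delta^{-\theta})[1-\pi+\epsilon_n(y_0)]+\big\{[\lambda^n+\epsilon_n(y_0)]M^n\big\}^{1/2}.$$

As $y_0\downarrow0$, the right-hand side tends to

$$1-\pi(1-\Delta^{-\theta})+(\lambda M)^{n/2}.$$

Fix $n$ so large that this is less than one. There are then constants $\lambda_1\in(0,1)$ and $\hat y\in(0,\tilde y]$ such that $Ey_n^{-\theta}\le\lambda_1y_0^{-\theta}$ for $y_0\le\hat y$. Using (A.4) for $y_0>\hat y$, we get

$$\forall y_0>0,\qquad Ey_n^{-\theta}\le\lambda_1y_0^{-\theta}+M^n\hat y^{-\theta}.$$

For $i<n$, (A.4) also gives $Ey_i^{-\theta}\le M^n(y_0^{-\theta}+\tilde y^{-\theta})$. Finally, (A.1) gives $Ey_{t+1}\le\lambda_2Ey_t+\alpha_2$. Iterating these inequalities proves (3.1).

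If $G^*$ is invariant, then for every $m>0$, Jensen's inequality and (3.1) give

$$\int\min\{V,m\}\,dG^*\le\int\min\{K\mu^tV+K,m\}\,dG^*.$$

Letting $t\uparrow\infty$ and then $m\uparrow\infty$ yields $\int V\,dG^*\le K$. The tail bound follows from Markov's inequality. □

## Appendix B Proofs of Section 4 Results

### B.1 Limit policies

For $\mathcal V\subset\mathcal U$, let $\mathcal K(\mathcal V)$ be the closure of $\{k_u\mid u\in\mathcal V\}$ under locally uniform convergence on $\mathbb R_+$. Write $\mathcal K=\mathcal K(\mathcal U)$.

Each $k_u$ vanishes at zero and is 1-Lipschitz, because $k_u$ and $y-k_u(y)$ are both increasing. By the Arzelà–Ascoli theorem, $\mathcal K(\mathcal V)$ is compact and metrizable. For every $k\in\mathcal K$, the functions $k$ and $c(y)=y-k(y)$ are continuous and increasing. Moreover, $0<k(y)\le y$ for $y>0$, since Lemma A.3 gives $f(k(y),z^0)\ge y$ on $(0,\tilde y]$.

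Each $k\in\mathcal K$ generates a process $\{c_t,k_{t+1},y_t\}$, whose terms are jointly continuous in $k$, $y_0$, and the shocks. Put

$$\underline h(y)=\underline f(k(y)),\qquad\overline h(y)=\overline f(k(y)).$$

The iterate $\underline h^t(y_0)$ lies in the support of $y_t$. So does $\overline h^t(y_0)$ if $\overline z<\infty$.

For a single optimal policy, Brock and Mirman (1972, Lemma 3.4) and Kamihigashi (2007, Lemmas C.4 and C.6) apply the Euler equation at fixed points of both $\overline h$ and $\underline h$. The restriction on $\overline h$ passes to limit policies.

**Lemma B.1.** *If $k\in\mathcal K$, $y_0>0$, and $\overline h(y_0)\le y_0$, then $k(y_0)\ge x^*$.*

*Proof.* By Fatou's lemma, (A.2) holds for $k$ with the event $\{y_n<y_0\}$ in place of $\{y_n\le y_0\}$. The hypothesis implies $y_t\le y_0$ and $k_t\le k(y_0)$ for all $t\ge1$. It also implies $y_n<y_0$ whenever $z_n<\overline z$. Hence, for all $n$,

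$$[\beta Ef_1(k(y_0),z)]^{n-1}\,\beta E[f_1(k(y_0),z);z<\overline z]\le1.$$

The last expectation is strictly positive, so $\beta Ef_1(k(y_0),z)\le1$. □

For $n\ge2$, call $k$ *$n$-separating* if there are points

$$0<b_1\le a_2\le b_2\le\cdots\le b_{n-1}\le a_n<\infty$$

with $\overline h(b_i)=b_i$ and $\underline h(a_i)=a_i$.

**Lemma B.2.** *Let $k\in\mathcal K$.*

(i) *If $0<b\le a$, $\overline h(b)=b$, and $\underline h(a)=a$, then $x^*\le k(b)<k(a)$, the function $\overline\psi$ is increasing on $[0,k(b)]$, and*

$$0<\overline\psi(k(b))=c(b)\le c(a)=\underline\psi(k(a)).\tag{B.1}$$

(ii) *If $k$ is $n$-separating, then $n\le N$.*

*Proof.* (i) The equalities in (B.1) restate the fixed point conditions, and $c(b)\le c(a)$ by monotonicity. Thus

$$\overline\psi(k(a))>\underline\psi(k(a))\ge\overline\psi(k(b)).$$

Hence $k(a)>k(b)$, and concavity makes $\overline\psi$ increasing on $[0,k(b)]$. Lemma B.1 gives $k(b)\ge x^*$, so $\overline\psi(k(b))\ge\overline\psi(x^*)>0$.

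(ii) We have $k(b_1)\ge x_1$. Suppose $i<n$, $x_i$ exists, and $k(b_i)\ge x_i$. By (i), $k(a_{i+1})>x_i$ and

$$\underline\psi(k(a_{i+1}))\ge\overline\psi(k(b_i))\ge\overline\psi(x_i).$$

So $x_{i+1}$ exists and $k(a_{i+1})\ge x_{i+1}$. If $i+1<n$, then also $k(b_{i+1})\ge x_{i+1}$. By induction, $x_n$ exists. □

### B.2 Proof of Theorem 4.1(i)

The following calculation is that of Hairer and Mattingly (2011).

**Lemma B.3.** *Let $S$ be a kernel with $S1\le1$. Let $W\ge1$, $L>0$, and $\eta\in(0,1)$. Suppose that $SW\le W/4+L$, and that $S1\le1-\eta$ on $\{W\le4L\}$. Then*

$$S^jW\le(1+2L/\eta)\rho_0^jW,\qquad\rho_0=\max\Big\{1-\frac\eta2,\frac{1+\eta}{1+2\eta}\Big\}<1.$$

*Proof.* Put $\omega=\eta/(2L)$. On $\{W\le4L\}$, we have $S(1+\omega W)\le1-\eta/2+\omega W/4$. Elsewhere, $\omega W>2\eta$ and $S(1+\omega W)\le1+\omega W/2$. In both cases $S(1+\omega W)\le\rho_0(1+\omega W)$. Now iterate. □

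For $n$ independent economies, write $\mathbf y_t=(y^1_t,\dots,y^n_t)$ and $W(\mathbf y)=\sum_iV(y^i)$. Let $\tau$ be the first $t\ge0$ at which $y^1_t<\cdots<y^n_t$ fails.

**Lemma B.4.** *If no $k\in\mathcal K(\mathcal V)$ is $n$-separating, there are constants $\rho\in(0,1)$ and $R$ such that*

$$\forall u\in\mathcal V,\ \forall\mathbf y_0,\ \forall t\ge0,\qquad E[W(\mathbf y_t);\tau>t]\le R\rho^tW(\mathbf y_0).$$

*Proof.* We first claim that for each $k\in\mathcal K(\mathcal V)$ and $\mathbf y_0\in\mathbb R_{++}^n$, there are $t$ and $i$ with $P(y^i_t>y^{i+1}_t)>0$.

If $\overline z=\infty$, take $t=i=1$. Suppose $\overline z<\infty$ and the claim fails. By independence,

$$\forall t\ge0,\ \forall i<n,\qquad\overline h^t(y^i_0)\le\underline h^t(y_0^{i+1}).$$

Orbits of increasing maps are monotone, and those of $\underline h$ are bounded by (A.1). Hence the limits $b_i=\lim_t\overline h^t(y_0^i)$ for $i<n$ and $a_i=\lim_t\underline h^t(y_0^i)$ for $i>1$ exist and are finite. They are fixed points and satisfy $b_1\le a_2\le b_2\le\cdots\le a_n$. Lemma B.1 gives $\overline h(y)>y$ on $(0,x^*)$, so $b_1>0$. Thus $k$ is $n$-separating, a contradiction.

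Let $L=nK$. By Fatou's lemma, $P(y^i_t>y_t^{i+1})$ is lower semicontinuous in $(k,\mathbf y_0)$. The set $\mathcal K(\mathcal V)\times\{W\le4L\}$ is compact. A finite cover therefore gives $T\in\mathbb N$ and $\eta\in(0,1)$ such that $P(\tau\le T)\ge\eta$ throughout this set. Increase $T$ so that $K\mu^T\le1/4$.

For $u\in\mathcal V$, the kernel $S\varphi(\mathbf y_0)=E[\varphi(\mathbf y_T);\tau>T]$ satisfies the hypotheses of Lemma B.3, by (3.1). This proves the bound at multiples of $T$. For $jT\le t<(j+1)T$, (3.1) gives

$$E[W(\mathbf y_t);\tau>t]\le2K\,E[W(\mathbf y_{jT});\tau>jT],$$

which proves it at all dates. □

Theorem 4.1(i) follows from Lemmas B.2(ii) and B.4 with $n=N+1$, since $W\ge1$.

### B.3 Proof of Theorem 4.1(ii)

Let $N\ge2$, so that $\overline z<\infty$. Put $s_0=0$ and $s_j=\overline\psi(x_j)$. By (4.1) and concavity of $\underline\psi$, for $j\ge2$,

$$\underline\psi(x_j)=s_{j-1},\qquad\forall x<x_j,\quad\underline\psi(x)<s_{j-1}.\tag{B.2}$$

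Also $\underline\psi(x_1)\ge0$, since $\underline\psi(0)=0<\underline\psi(x_2)$. Thus $s_0<s_1<\cdots<s_N$, and $y-x_j\in[s_{j-1},s_j]$ for $y\in I_j$. The intervals are disjoint because

$$\max I_j=x_j+s_j<x_{j+1}+s_j=\min I_{j+1}.$$

For $m\in\mathbb N$, let $\eta_m=m^{-N-1}$ and

$$u_m(c)=\sum_{i=1}^Nm^{-i}\,\frac{c+s_i-\sqrt{(c-s_i)^2+\eta_m^2}}2+\eta_m\frac{\sqrt c}{1+\sqrt c}.$$

Then $u_m$ is bounded and belongs to $\mathcal U$. It differs from $\sum_im^{-i}\min\{c,s_i\}$ by at most $(N+1)\eta_m$. Pass to a subsequence along which $k_{u_m}$ converges to some $k\in\mathcal K$.

**Lemma B.5.** *$k(y)=x_j$ for all $y\in I_j$ and $j\le N$.*

*Proof.* Fix $j$ and $y_0\in I_j$. The function $U_m=m^j(u_m-\sum_{i<j}m^{-i}s_i)$ has the same optimal policy as $u_m$. For a constant $C$,

$$U_m(c)\le\min\{c,s_j\}-m(s_{j-1}-c)_++C/m\qquad(c\ge0),$$

$$U_m(c)\ge c-C/m\qquad(s_{j-1}\le c\le s_j).$$

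Holding capital at $x_j$ forever is feasible and yields consumption $\hat c_t\in[s_{j-1},s_j]$. Optimal consumption $c^m_t$ under $u_m$ therefore satisfies

$$E\sum_t\beta^t\min\{c^m_t,s_j\}-mE\sum_t\beta^t(s_{j-1}-c^m_t)_+\ge E\sum_t\beta^t\hat c_t-\frac{2C}{m(1-\beta)}.$$

Let $m\uparrow\infty$. By bounded convergence, the process generated by $k$ satisfies

$$\text{(a) }c_t\ge s_{j-1}\text{ a.s. for all }t,\qquad\text{(b) }E\sum_t\beta^tc_t\ge E\sum_t\beta^t\hat c_t.$$

Suppose $j\ge2$. We show that any initial state $y$ from which (a) holds has $k(y)\ge x_j$. By continuity, $c(\underline h^t(y))\ge s_{j-1}$ for all $t$. Hence $\kappa_t=k(\underline h^t(y))$ satisfies

$$\kappa_{t+1}\le\kappa_t+\underline\psi(\kappa_t)-s_{j-1}.$$

If $\kappa_0<x_j$, then $d\equiv s_{j-1}-\max_{[0,\kappa_0]}\underline\psi>0$ by (B.2). Induction gives $\kappa_t\le\kappa_0-td$, which is eventually negative. This is impossible. By the Markov property, (a) holds from $y_t$ almost surely, so $k_{t+1}\ge x_j$ almost surely for all $t$.

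Now let $\Pi(x)=\beta Ef(x,z)-x$. This function is strictly concave and is maximized at $x_1$. For every $j\ge1$, we therefore have $\Pi(k_{t+1})\le\Pi(x_j)$ almost surely, with equality only if $k_{t+1}=x_j$. Since $Ey_t$ is bounded by (A.1), rearranging $c_t=y_t-k_{t+1}$ gives

$$E\sum_t\beta^tc_t=y_0+\sum_t\beta^tE\Pi(k_{t+1}),\qquad E\sum_t\beta^t\hat c_t=y_0+\sum_t\beta^t\Pi(x_j).$$

So (b) forces $k(y_0)=k_1=x_j$. □

Under $k$, starting from $I_j$, capital equals $x_j$ at all dates and for all shocks in $[\underline z,\overline z]$. By joint continuity, the first $T$ capital stocks under $k_{u_m}$ converge to $x_j$ uniformly on the compact set $I_j\times[\underline z,\overline z]^T$. Taking $m$ large completes the proof. □

## Appendix C Proofs of Section 5 Results

The next lemma uses the order coupling of Kamihigashi and Stachurski (2014, 2024).

**Lemma C.1.** *If no $k\in\mathcal K(\mathcal V)$ is 2-separating, then $\mathcal V$ is uniformly stable.*

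*Proof.* Let $u\in\mathcal V$ and $y_0^1<y_0^2$. Let $\varphi$ be increasing with $|\varphi|\le V$. Run the two economies with independent shocks until $\tau$ and with common shocks thereafter. Then $y^1_t\ge y_t^2$ for $t\ge\tau$. Monotonicity of the process and Lemma B.4 give

$$0\le E\varphi(y^2_t)-E\varphi(y^1_t)\le E[W(\mathbf y_t);\tau>t]\le R\rho^t[V(y^1_0)+V(y_0^2)].$$

The resulting bound on the absolute difference is symmetric in the initial states. Integrate one of them against any invariant distribution and use Theorem 3.1. This gives (5.1) with $R(1+K)$ in place of $R$, and hence also uniqueness. For decreasing $\varphi$, consider $-\varphi$. □

### C.1 Proof of Theorem 5.1

If $N=1$, apply Lemmas B.2(ii) and C.1.

Let $N\ge2$, and take $u_m$ and $k$ from Section B.3. Put $b_1=\max I_1$ and $a_2=\min I_2$. By Lemma B.5, the sets $(0,b_1]$ and $[a_2,\infty)$ are absorbing under $k$, and

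$$f(k(b_1),z')<b_1,\qquad f(k(\underline h(a_2)),z'')>a_2.$$

By continuity, we can choose $b_1<b<a<a_2$ with

$$f(k(b),z')\le b_1,\qquad f(k(\underline h(a)),z'')\ge a_2.$$

Run $\{y_t\}$ from $b$ and $\{y'_t\}$ from $a$ with common shocks. On the event $\{z_1\le z',z_2\ge z''\}$, both processes are in their absorbing sets by date 2. Hence, under $k$,

$$\forall T\ge2,\qquad P(y_T<b,\ y'_T>a)\ge\pi^2.$$

Given $\rho$, choose $T\ge2$ with $(\pi^2/2)^{1/T}>\rho$. By Fatou's lemma, the displayed probability is at least $\pi^2/2$ under some $u_m$. For this utility function, monotonicity and the Markov property give

$$\forall j\in\mathbb N,\qquad P(y_{jT}\le b,\ y'_{jT}\ge a)\ge(\pi^2/2)^j.$$

Since $y_t\le y'_t$ always, $G_t^b(b)-G_t^a(b)=P(y_t\le b<y'_t)$. This proves (5.3). Applying (5.1) to the indicator of $(0,b]$ shows that (5.3) is incompatible with uniform stability. □

### C.2 Proof of Theorem 5.2

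By Lemma C.1, it suffices to show that no $k\in\mathcal K(\mathcal D)$ is 2-separating. Suppose that one is, with points $b\le a$ as in Lemma B.2(i). Take $u_m\in\mathcal D$ whose policies $k^m$ converge to $k$. Define $c^m$ and $\underline h_m$ accordingly, and put $\Lambda_m=\ln u_m'$.

We first show that risk aversion diverges at all consumption levels below $c(a)$. Let $d_m=c^m(\underline h_m(a))$ and $e_m=c^m(a)$. Both converge to $c(a)>0$. For large $m$, the Euler equation at $a$ gives

$$u_m'(e_m)\le u_m'(d_m)\,\beta Ef_1(k^m(a),z).$$

Since $k(a)>x^*$, there is $\eta>0$ with $\Lambda_m(d_m)-\Lambda_m(e_m)\ge\eta$ for large $m$. In particular, $d_m<e_m$. If $0<d<e<c(a)$, then $e<d_m$ for large $m$, and convexity of $\Lambda_m$ gives

$$\frac{\Lambda_m(d)-\Lambda_m(e)}{e-d}\ge\frac\eta{e_m-d_m}\to\infty.\tag{C.1}$$

We next show that consumption cannot fall:

$$\forall y\in(0,a],\qquad c(\underline h(y))\ge c(y).\tag{C.2}$$

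If this fails at $y$, choose $d$ and $e$ with $c(\underline h(y))<d<e<c(y)\le c(a)$. The event $\{c(f(k(y),z))<d\}$ has strictly positive probability. On this event, (C.1) implies

$$\frac{u_m'\big(c^m(f(k^m(y),z))\big)}{u_m'(c^m(y))}\,\beta f_1(k^m(y),z)\to\infty.$$

But the left-hand side has expectation one by (2.3). This contradicts Fatou's lemma and proves (C.2).

Finally, $\underline h(b)<b$, so the sequence $\underline h^t(b)$ decreases to a fixed point $a'\le b$ of $\underline h$. By (C.2) and induction, $\underline h^t(b)\ge c(\underline h^t(b))\ge c(b)>0$ for all $t$. Thus $a'>0$ and $c(a')\ge c(b)$. Since $\overline\psi$ is increasing on $[0,k(b)]$,

$$c(b)\le c(a')=\underline\psi(k(a'))<\overline\psi(k(a'))\le\overline\psi(k(b))=c(b),$$

a contradiction. □

### C.3 Proof of Proposition 5.1

Let $\nu_x$ be the law of $f(x,z)$. By a change of variables, it has a jointly measurable density. The map $x\mapsto\nu_x$ is continuous in total variation on $\mathbb R_{++}$. This follows from Scheffé's lemma when the density of $z$ is continuous with compact support in $\mathbb R_{++}$, and in general by $L^1$ approximation of that density.

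Let $Q$ be the transition kernel of $u\in\mathcal V$. We claim that for all large $T$, uniformly in $u\in\mathcal V$, Borel sets $A$, and $y,y'\in\{V\le8K\}$,

$$|Q^T(y,A)-Q^T(y',A)|\le1/2.\tag{C.3}$$

By Theorem 3.1, there is a compact interval in $\mathbb R_{++}$ that contains $y_{T-1}$ with probability at least $9/10$, for all such initial states, all $u$, and all $T$. Since $\mathcal K$ is compact and its elements are strictly positive on $\mathbb R_{++}$, the same is true of $k_T$ for some compact interval $J\subset\mathbb R_{++}$.

Partition $J$ into finitely many intervals $J_i$ on each of which $\nu_x(A)$ varies by at most $1/10$, for every $A$. Since $Q^T(y,A)=E_y\nu_{k_T}(A)$, the left-hand side of (C.3) is at most

$$\frac2{10}+\sum_i\big|P_y(k_T\in J_i)-P_{y'}(k_T\in J_i)\big|.$$

Each $1_{J_i}\circ k$ is a difference of two monotone indicator functions. By (5.1), the sum tends to zero uniformly as $T\uparrow\infty$. This proves (C.3). Fix such a $T$ with $K\mu^T\le1/4$.

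Let $\chi_+-\chi_-$ be the Jordan decomposition of $Q^T(y,\cdot)-Q^T(y',\cdot)$. Define

$$S((y,y'),\cdot)=\frac{\chi_+\otimes\chi_-}{\chi_+(\mathbb R_{++})},$$

with $S=0$ if $\chi_+=0$. This is a kernel because $Q^T$ has a jointly measurable density. By (3.1) and (C.3), Lemma B.3 applies with $W(y,y')=V(y)+V(y')$, $L=2K$, and $\eta=1/2$.

Write $D\varphi(y,y')=\varphi(y)-\varphi(y')$. Then $DQ^T\varphi=SD\varphi$. Hence, for Borel $\varphi$ with $|\varphi|\le V$,

$$|DQ^{jT}\varphi|\le S^jW\le(1+8K)\rho_0^jW.$$

The remaining dates are covered by the bound $|Q^i\varphi|\le2KV$. Integrating $y'$ against $G_u^*$ completes the proof. □
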